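# Scout is better than its average: a typical-case analysis of game-solving algorithms on fine-grained forward games

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-solving algorithms are usually ranked by their expected cost on random game-trees. In the forward model of Boige, Boumaza and Scherrer, numerical evidence puts AlphaBeta a constant factor behind Scout. We ask whether this factor describes a typical game, and we show that it does not. Take a game of height $h$ with values in $\{-n,\dots,n\}$, generated from a distribution of uniform, triangular or cubic shape, and let $N=\min(n,h)$. We prove that the ratio of the *expected* costs of AlphaBeta and Scout is $\Theta(N)$, whereas the ratio of their *actual* costs is $N^{\Theta(\log N)}$ with probability tending to one as $N$ grows. With continuous values, it is $h^{\Theta(\log h)}$ almost surely. The expected cost of Scout is carried by rare games in which it tests a very hard threshold early. We also determine the average-case complexity of both algorithms, up to constants, for a general class of distributions, and we prove two conjectures made with the model.

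## 1 Introduction

We study algorithms that compute the minimax value of a tree of height $h$ and branching degree $b$, and we measure their cost in leaf inspections. Two classical algorithms compete. ALPHA-BETA makes one pass with a window of relevant values. SCOUT first asks a yes/no question about each move, using a procedure called TEST, and evaluates only the moves that pass. With independent leaves, the two have the same branching factor [13, 14].

Boige, Boumaza and Scherrer [3] compared them in the *forward model*, where values are generated from the root down. They proved that each algorithm costs at most as much, on average, as TEST-BRUTEFORCE, which tests all $2n$ thresholds. Their computations led to three further observations, left unproved:

- ALPHA-BETA appears asymptotically equivalent to TEST-BRUTEFORCE.
- SCOUT appears to have the same branching factor as ALPHA-BETA.
- SCOUT can be cheaper than the single hardest TEST.

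All of these concern expectations. But SCOUT takes its thresholds from the game itself, and the cost of TEST depends exponentially on the threshold. This raises our question: **how much faster than ALPHA-BETA is SCOUT on a typical forward game?**

Write $T$ for the cost, $I=\mathbb E\,T$ for its mean, and $N=\min(n,h)$. For every $b\ge2$ and every smooth family of distributions (Section 3), we prove

$$
\frac{I_{\rm AB}}{I_{\rm SCOUT}}=\Theta(N),\qquad\text{while}\qquad \frac{T_{\rm AB}}{T_{\rm SCOUT}}=N^{\Theta(\log N)}\quad\text{with high probability.}
$$

The typical speedup thus exceeds every power of the speedup predicted by the averages. Section 4 gives the average-case analysis and proves the first two observations above. Section 5 gives the typical-case analysis and accounts for the third. Proofs are in Appendix A.

## 2 Notations and background

**Game formalism.** We use the minimax convention on an infinite ordered $b$-ary tree, $b\ge2$, whose root is a max node at depth $0$. Node $u$ has value $V(u)$. The game of height $h$ is the tree cut at depth $h$.

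Consider the elder siblings of $u$ and of its ancestors. Let $A(u)$ be the largest value among those with a max parent, and $B(u)$ the smallest among those with a min parent. The defaults are $-\infty$ and $+\infty$. Along a path from the root, $A$ never decreases and $B$ never increases.

**Cuts.** A *cut* $\sigma=(L,U)$ partitions $\mathbb R$ into a lower part and an upper part. The cuts with *threshold* $s\in[-\infty,\infty]$ are $s^+$, with $L=\{v\le s\}$, and $s^-$, with $L=\{v<s\}$. A node is *low* or *high* according as its value is in $L$ or $U$.

**Algorithmic complexity.** $T_{\mathcal A}(h)$ is the number of leaf inspections of algorithm $\mathcal A$, repetitions included, and $I_{\mathcal A}(h)=\mathbb E\,T_{\mathcal A}(h)$. The positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## 3 The forward model

Let $\mu$ be a distribution on $\mathbb R$ and $\check\mu$ its image under $v\mapsto-v$. Put

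$$
\bar\mu=\tfrac12(\mu+\check\mu),\qquad \Phi(v)=\check\mu(-\infty,v],\qquad\Psi(v)=\mu[v,\infty).
$$

The root value has law $\mu$. A node of value $v$ passes that value to a uniformly chosen *special* child. Its other, *normal*, children are independent, with law $\check\mu(\cdot\mid\cdot\le v)$ at a max node and $\mu(\cdot\mid\cdot\ge v)$ at a min node. This is the model of [3] in minimax form. Negating the values and exchanging the players preserves these rules; we call this the *mirror symmetry*. "From any node" will mean from a node of either type with any value $v$ such that $\Phi(v)\Psi(v)>0$.

**Regular distributions.** A cut is *$\eta$-central* if $\check\mu(L)\ge\eta$ and $\mu(U)\ge\eta$, and *$\eta$-marginal* otherwise. We call $\mu$ *$K$-regular* if

$$
\int\Phi^{-1/2}\,d\mu\le K\qquad\text{and}\qquad\bar\mu\{s: s^+\text{ is }(1/K)\text{-central}\}\ge 1/K .
$$

Every finitely supported $\mu\ne\delta_0$ for which the model is defined is $K$-regular for some $K$.

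**Smooth families.** Let $f$ be a polynomial probability density on $[-1,1]$ that is positive on $(-1,1]$. The uniform, triangular and cubic shapes are $f\propto(1+x)^d$ with $d=0,1,3$. Let $\mu_\infty$ have density $f$. Define $\mu_n$ by dividing $[-1,1]$ into $2n+1$ equal cells and rounding to their midpoints. Up to scaling, $\mu_n$ is a distribution on $\{-n,\dots,n\}$.

The atoms of $\bar\mu_n$ have mass $\asymp1/n$. One constant $K$ works for the whole family: $\Phi_\infty(x)\ge c(1+x)$, rounding can only increase $\Phi$, and cuts with $|s|\le1/3$ are uniformly central.

## 4 Average-case analysis of classic algorithms

### 4.1 Analysis of TEST

**Algorithm description.** TEST$(\sigma)$ decides whether a node is high. It tests the children in order, stopping at the first high child of a max node or the first low child of a min node. Hence

$$
\text{TEST}(s^+)\text{, started at the root, visits }u\iff A(u)\le s<B(u).\tag{1}
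$$

**Complexity analysis.** Start from a high max node. Keeping the first high child of each max node and all children of each min node gives a *proof tree*, with $b^k$ max nodes at depth $2k$. The low children scanned at its max nodes are *failures*.

Let $b^k\tau_k^+$ be the expected number of failures at depth $2k+1$ when the starting value has law $\mu(\cdot\mid U)$. Define $\tau_k^-$ by mirror symmetry, and set

$$
G_\pm(z)=\sum_{k\ge0}b^k\tau_k^\pm z^{2k+1}.
$$

**Proposition 4.1.** *Let $\sigma$ be $\eta$-central, with $\eta>0$. The equation $G_+(z)G_-(z)=1$ has a unique root $1/r(\sigma)$ in $(0,b^{-1/2})$, and $\sqrt b+\eta/4\le r(\sigma)\le b$. From any node, the number $X_h$ of nodes that TEST$(\sigma)$ visits $h$ levels below satisfies*

$$
\mathbb E X_h\asymp r(\sigma)^h\qquad\text{and}\qquad\mathbb P\big(X_h\ge c\,r(\sigma)^h\big)\ge c ,
$$

*with constants depending only on $b$ and $\eta$.*

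If $\sigma$ is central for no $\eta>0$, all nodes lie on one side of it, and we put $r(\sigma)=\sqrt b$. We write $r(s)=r(s^+)$ and $r_*=\sup_\sigma r(\sigma)$. For finite support, $r_*$ is the branching factor $r_{\rm TEST}$ of [3].

### 4.2 Analysis of ALPHA-BETA

**Algorithm description.** We use the usual algorithm [9], started with window $(-\infty,\infty)$. Each call returns the correct value up to clipping to its window. By induction, a visited node receives the window $(A(u),B(u))$. This gives the classical criterion [2, 5]

$$
\text{ALPHA-BETA visits }u\iff A(u)<B(u).\tag{2}
$$

**Complexity analysis.** By (1) and (2), ALPHA-BETA visits the union of the trees visited by all tests. The following theorem measures that union, with the convention $1/0=\infty$.

**Theorem 4.2.** *For $K$-regular $\mu$ and $h\ge1$, with constants depending only on $b$ and $K$,*

$$
I_{\rm AB}(h)\asymp\int\min\Big(h,\frac1{\bar\mu\{s\}}\Big)\,r(s)^h\,\bar\mu(ds).
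$$

*If $\mu$ has support $\{-n,\dots,n\}$, then $I_{\rm AB}(h)/I_{\text{TEST-BRUTEFORCE}}(h)\to1$ as $h\to\infty$.*

### 4.3 Analysis of SCOUT

**Algorithm description.** At a max node with window $(\alpha,\beta)$, SCOUT runs TEST$(\alpha^+)$ on each child in turn. If the child is high, it evaluates that child recursively with the current window and replaces $\alpha$ by the result. It stops if $\alpha\ge\beta$. Min nodes are symmetric and use TEST$(\beta^-)$. This is Algorithm 4 of [3] without the unit increment of $\alpha$, which is described there as non-standard. The initial window is $(-\infty,\infty)$.

Call a node *principal* if $A<V<B$ holds at that node and at all its ancestors. By induction, SCOUT is called exactly on the principal nodes, with window $(A,B)$, and it runs one test on each of their children.

**Complexity analysis.** On average, SCOUT costs about as much as one test at a random threshold.

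**Theorem 4.3.** *For $K$-regular $\mu$ and $h\ge1$, with constants depending only on $b$ and $K$,*

$$
I_{\rm SCOUT}(h)\asymp\Gamma(h):=\int r(s)^h\,\bar\mu(ds).
$$

Comparing the two integrals gives the following.

**Corollary 4.4.** *For every finitely supported regular $\mu$, the branching factors satisfy $r_{\rm SCOUT}=r_{\rm AB}=r_{\rm TEST}$. For a smooth family, $I_{\rm AB}(h)/I_{\rm SCOUT}(h)\asymp\min(n,h)$, uniformly in $h\ge1$ and $1\le n\le\infty$.*

## 5 Typical-case analysis

We now state the main result.

**Theorem 5.1.** *Fix $b\ge2$ and a smooth family. There are $c,C>0$, depending only on $b$ and $f$, with the following property. Let $\mu=\mu_n$ with $n\le\infty$, and suppose $N=\min(n,h)\ge C$. Then, with probability at least $1-N^{-c}$,*

$$
N^{-3}\le\frac{T_{\rm AB}(h)}{r_*^h}\le N^3\qquad\text{and}\qquad N^{-C\ln N}\le\frac{T_{\rm SCOUT}(h)}{r_*^h}\le N^{-c\ln N}.\tag{3}
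$$

*In contrast,*

$$
N^{-C}\le\frac{I_{\rm SCOUT}(h)}{r_*^h}\le N^{-c}.\tag{4}
$$

*For $n=\infty$, almost surely (3) holds for all large $h$.*

The hardest test has expected cost $\asymp r_*^h$. So (4) shows that SCOUT beats it on average, by a factor growing polynomially in $N$. By (3), that average still overstates the typical cost of SCOUT by a factor $N^{\Theta(\log N)}$.

**Interpretation.** Informally, the exponent arises as follows. Only a fraction $N^{-\Theta(1)}$ of the thresholds are nearly hardest. ALPHA-BETA always pays for them, by (1) and (2). SCOUT pays only when it meets one, and meeting it at depth $k$ discounts the price by $r_*^{-k}$.

Each branching of the principal tree narrows a window. A lineage can branch $M$ times by giving up a fraction $1/M$ of its window each time, and it waits about $M$ levels for each such opportunity. By depth $k\approx M^2$, SCOUT has therefore sampled $e^{\Theta(\sqrt k)}$ relevant thresholds. It first meets a hard one at depth $\Theta(\log^2N)$.

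## 6 Related works

The closest work is [3], which introduced the model, derived recursions for the expected costs, and proved $r_{\rm SCOUT}\le r_{\rm TEST}=r_{\rm AB}$. Related top-down models appear in [6, 12].

For independent leaves, ALPHA-BETA was analyzed in [2, 5, 9, 14], SCOUT in [13], and SSS\* in [16]. The three share a branching factor. Criterion (2), and the idea of integrating over the value of a bound, come from this literature. Experimental comparisons include [4, 11, 15]. We know of no earlier proof of an unbounded advantage of SCOUT over ALPHA-BETA with independent leaves or in the forward model.

Karp and Zhang [8] and Ali Khan and Neininger [1] used branching processes to study the distribution of the cost of Boolean tree evaluation. In their settings the mean gives the right scale, as it does for TEST in Proposition 4.1. Theorem 5.1 shows that this fails for SCOUT.

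Lemma A.2 combines the classical $1/i$ bound for records with the Malthusian criterion for general branching processes [7]. The growth rate $e^{\Theta(\sqrt k)}$ is analogous to the number of increasing subsequences of a random permutation, studied by Lifschitz and Pittel [10], although we do not use their result.

## 7 Discussion and limitations

**Discussion.** The comparison of ALPHA-BETA and SCOUT on forward games depends on what is measured. Their branching factors agree, their mean costs differ linearly in $N$, and their typical costs differ quasi-polynomially. On deep games with many values, exact expectations can therefore be a poor guide to observed running times.

**Limitations.** We do not determine the constant in the exponent $\Theta(\log^2N)$, and we make no claim about the depth at which the effect becomes visible. We do not treat PVS, MTD(f), or versions of SCOUT that pass no window to their recursive calls. For the incremented variant of [3], we prove only the equality of branching factors (end of Appendix A.4).

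## A Proof material

We repeatedly use the branching property: given the tree down to depth $k$, the subtrees rooted at that depth are independent forward trees started from their values.

### A.1 Proof of Proposition 4.1

Let $x(h)$ be $\mathbb EX_h$ from a max node with law $\mu(\cdot\mid U)$. Let $y(h)$ be $\mathbb EX_h$ from a min node with law $\check\mu(\cdot\mid L)$.

At a high max node of value $v$, each normal child is low with probability $p=\check\mu(L)/\Phi(v)\ge\eta$. The expected number of failures among its children is

$$
t(p)=\sum_{i=1}^{b-1}\Big(1-\frac ib\Big)p^i\in[\eta/2,\,b/2].
$$

Each failure has law $\check\mu(\cdot\mid L)$, whatever $v$ is. Decomposing along the proof tree from this node gives

$$
\mathbb EX_h=b^{\lfloor h/2\rfloor}+\sum_{2k<h}b^k\,\tau_k(v)\,y(h-2k-1),\qquad\tau_k(v)\in[\eta/2,\,b/2].\tag{5}
$$

Thus $\mathbb EX_h\asymp x(h)$ from every high max node. Symmetrically, $\mathbb EX_h\asymp y(h)$ from every low min node.

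Since $X_h\le X_{h+1}\le bX_h$, the term $k=0$ gives $x(h)\ge\eta\,y(h)/(2b)$, and the symmetric inequality also holds. At a high min node or a low max node, all children are visited and belong to the two classes just treated. Hence $\mathbb EX_h\asymp x(h)$ from any node.

It follows that $x(h+k)\asymp x(h)x(k)$. Fekete's lemma, applied in both directions, gives $x(h)\asymp r^h$ for some $r\le b$.

To identify $r$, average (5) and its mirror image over the starting value. With $P(z)=\sum_h b^{\lfloor h/2\rfloor}z^h$, we obtain

$$
\sum_hx(h)z^h=P\,(1+G_+)\sum_{j\ge0}(G_+G_-)^j .
$$

On $[0,b^{-1/2})$, the series $P$ and $G_\pm$ converge, and $G_\pm(z)\ge\frac\eta2\frac z{1-bz^2}$. So $G_+G_-$ increases from $0$ to $\infty$ there, and the radius of convergence $1/r$ is the point where it equals $1$. At that point $\eta r/2\le r^2-b\le2r(r-\sqrt b)$, so $r\ge\sqrt b+\eta/4$.

Finally, group pairs of visited nodes by the depth $j$ of their last common ancestor:

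$$
\mathbb EX_h^2\le Cr^h+C\sum_{j<h}r^jr^{2(h-j)}\le Cr^{2h}.
$$

The Paley–Zygmund inequality gives the probability bound. ∎

### A.2 Marginal cuts and the origin of thresholds

Let $\mu$ be $K$-regular. We use two facts and their mirror images.

- **(M1)** For a normal child $w$ of a max node of value $v$, the ratio $\Phi(V(w))/\Phi(v)$ stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E\,\Phi(V(w))^{-\kappa}\le\Phi(v)^{-\kappa}/(1-\kappa)$ for $0<\kappa<1$.
- **(M2)** The children of a min node have $\Phi$ at least as large as their parent. A normal child $w$ stochastically dominates $\mu$, so $\mathbb E\,\Phi(V(w))^{-1/2}\le K$.

**Lemma A.1.** *For every $\rho>\sqrt b$ there are $\eta,C>0$, depending only on $b,K,\rho$, with the following property. From any node, the expected number of nodes $h$ levels below that are visited by at least one $\eta$-marginal test is at most $C\rho^h$.*

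*Proof.* By symmetry, consider only cuts with $\check\mu(L)<\eta$. Let $e(h)$ be the supremum of the expectation over starting nodes. It is submultiplicative, so it suffices to find one $k$ with $e(k)\le\rho^k$.

Let $\mathcal E$ be the event that, down to depth $k$, all normal children of min nodes and all their descendants satisfy $\Phi\ge\eta$. By (M1), (M2) and Markov's inequality, $\mathbb P(\mathcal E^c)\le C_k\sqrt\eta$.

On $\mathcal E$, those nodes are high for every cut considered. A visited path takes special children at min nodes until some level, if any, where it takes a normal one. From then on it takes first children at max nodes. For each choice of that level, at most $k/2+1$ steps are free. Therefore

$$
e(k)\le(k+1)b^{k/2+1}+C_kb^k\sqrt\eta .
$$

Choose $k$ large and then $\eta$ small. ∎

From now on, fix

$$
\rho=\sqrt b+\frac1{8K},\qquad\rho_0=\sqrt b+\frac1{4K},
$$

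and take $\eta\le1/K$ from Lemma A.1. "Central" and "marginal" refer to this $\eta$. Let $\mathcal C=\{s:s^+\text{ is central}\}$.

Marginal cuts have $r\le\rho$. From any node, any test of height $h$ has expected cost at most $C\max(r(\sigma),\rho)^h$. Regularity and Proposition 4.1 give $r_*\ge\rho_0$ and

$$
\int_{\mathcal C}r(s)^h\,\bar\mu(ds)\ge\rho_0^h/K\ge c\,h\rho^h.\tag{6}
$$

Two more facts describe where thresholds come from.

- **(O1)** If $A(u)$ or $B(u)$ is finite, it is the value of the root or of a normal child of a strict ancestor of $u$. To see this, start from a sibling attaining the bound and move up while the current node is special. We call the node reached the *origin* of the bound.
- **(O2)** On the set of $s$ for which $s^+$ or $s^-$ is central, the law of the root is at most $(2/\eta)\bar\mu$. So is the law of a normal child, given the preceding levels. Indeed, at a max node of value $v\ge s$ the normalizing factor is $\Phi(v)\ge\Phi(s)\ge\eta$, and min nodes are symmetric.

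### A.3 Proof of Theorem 4.2

Let $\nu(S)$ be the expected number of leaves with $A\in S$ and $A<B$. By (2), $I_{\rm AB}(h)$ is the total mass of $\nu$. Each such leaf is visited by TEST$(A^+)$, so the mass outside $\mathcal C$ is at most $C\rho^h$. By (6), it suffices to compare $\nu$ with the claimed integrand on $\mathcal C$. Write $I_s\asymp r(s)^h$ for the expected cost of TEST$(s^+)$ from the root.

**Upper bound.** Classify the leaves by the origin of $A$. The root contributes at most $Cr(s)^h\bar\mu(ds)$.

Otherwise, let $u$ be the parent of the origin, at depth $j<h$. The node $u$ is visited by TEST$(s^+)$, and the expected number of such nodes is at most $Cr(s)^j$. By (O2), each has a normal child with value in $ds$ with conditional probability at most $C\bar\mu(ds)$. Given the tree to depth $j+1$, that test visits at most $Cr(s)^{h-j}$ leaves below $u$ on average.

Summing over $j$ gives $\nu(ds)\le Ch\,r(s)^h\bar\mu(ds)$ on $\mathcal C$. At atoms we also have $\nu\{s\}\le I_s$. Together these prove the upper bound.

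**Lower bound.** Let $u_0$ be any min node, and let $u_{i+1}$ be the first child of $u_i$. On $\mathcal C$, the law of $V(u_4)$ is at least $c\bar\mu$, because of the following two events.

- $V(u_3)\ge s$, and $u_4$ is normal with value in $ds$. This has probability at least $\frac\eta4\check\mu(ds)$.
- $V(u_2)\le s$, $u_3$ is normal with value in $ds$, and $u_4$ is special. This has probability at least $\frac\eta{4b}\mu(ds)$.

Suppose that $u_0$ has depth $k\le h-4$, that $V(u_4)=s$, and that $A(u_0)<s<B(u_0)$. Then the second child of $u_3$ has $A=s<B$. Below it, TEST$(s^+)$ visits at least $c\,r(s)^{h-k}$ leaves on average. All of them have $A=s$, and along their paths $A$ reaches $s$ exactly at depth $k+4$. Different choices of $u_0$ therefore count different leaves.

The expected number of leaves with $A<s<B$ is $I_s-\nu\{s\}$. It is at most $Cr(s)^{h-k}$ times the expected number of depth-$k$ nodes with $A<s<B$. Summing over odd $k\le h-4$ gives, for $h\ge5$,

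$$
\nu(ds)\ge ch\,\big(I_s-\nu\{s\}\big)\,\bar\mu(ds)\qquad\text{on }\mathcal C.\tag{7}
$$

Away from the atoms of $\bar\mu$, the upper bound shows $\nu\{s\}=0$, so (7) is the required estimate. At an atom, (7) gives

$$
\nu\{s\}\ge\frac{ch\,\bar\mu\{s\}}{1+ch\,\bar\mu\{s\}}\,I_s ,\tag{8}
$$

which is again the required estimate. Heights $h\le4$ are absorbed by the constants.

**Finite support.** If the support is $\{-n,\dots,n\}$, take $\eta$ small enough that $s^+$ is central for $-n\le s<n$. By (8), $\nu\{s\}/I_s\to1$ for these $2n$ thresholds. The remaining mass is $O(\rho^h)$, which is negligible. ∎

### A.4 Proof of Theorem 4.3

We first bound the number of recursive calls.

**Lemma A.2.** *Let $Z_k$ count the principal nodes $k$ levels below a principal node with any given value and window. Then $\sum_kb^{-k/2}\,\mathbb EZ_k\le C$, where $C$ depends only on $b$.*

*Proof.* Follow the line of special children from the starting node, whose value is $v$. At the max nodes of this line, list the children that precede the special child. Their values form an i.i.d. sequence with law $\check\mu(\cdot\mid\cdot\le v)$. They arrive in batches whose sizes are independent and uniform on $\{0,\dots,b-1\}$.

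A principal normal child of one of these max nodes must be a strict record of this sequence. The $i$-th term is a strict record with probability at most $1/i$. Put $D(p)=\frac1b\sum_{i<b}p^i$, and recall that the harmonic numbers satisfy $H_i=\int_0^1\frac{1-p^i}{1-p}\,dp$. The expected number of records in batch $j$ is then at most

$$
m_j=\int_0^1D(p)^{j-1}\,\frac{1-D(p)}{1-p}\,dp .
$$

The sequence $m_j$ decreases. Averaging harmonic numbers over one and two batches gives

$$
m_1=H_b-1,\qquad m_2=\frac{2b-1}b(H_{2b}-H_b)-\frac12 .
$$

Min nodes are symmetric. The children of the $j$-th max node and of the $j$-th min node lie at depths $2j-1$ and $2j$, in some order. Give depth $k$ the weight $b^{-k/2}$. The principal normal children of the line then have expected total weight at most

$$
\Lambda=(1+\sqrt b)\sum_{j\ge1}m_jb^{-j}.
$$

We check that $\Lambda<1$.

- For $b=2$, $m_j=(1-2^{-j})/j$, so $\Lambda=(1+\sqrt2)\ln\frac32<0.98$.
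- For $b=3,4,5,6$, use $\Lambda\le(1+\sqrt b)\big(\frac{m_1}b+\frac{m_2}{b(b-1)}\big)$. This is below $0.9993$, $0.966$, $0.938$ and $0.914$ respectively. For $b=3$ its exact value is $79(1+\sqrt3)/216$.
- For $b\ge7$, $\Lambda\le(H_b-1)/(\sqrt b-1)<1$, since $H_b<\sqrt b$.

Truncate the sum in the lemma at any finite depth, and let $W$ be its supremum over starting nodes. Then $W\le(1-b^{-1/2})^{-1}+\Lambda W$, which bounds $W$ independently of the truncation. ∎

**Upper bound.** By Lemmas A.1 and A.2, the principal leaves and the marginal tests cost $O(\rho^h)$ in expectation. This is $O(\Gamma(h))$ by (6).

Charge each central test to the origin of its threshold. Suppose the origin has value $s$ and its parent $u$ has depth $j$. Then $u$ is principal. Given the tree to depth $j+1$, the tests below $u$ with a given central cut $\sigma\in\{s^+,s^-\}$ have expected total cost at most

$$
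Cr(\sigma)^{h-j}\le Cb^{-j/2}r(\sigma)^h .
$$

Here we used Proposition 4.1, Lemma A.2 at the principal children of $u$, and $r(\sigma)\ge\sqrt b$. The same bound with $j=0$ covers the case where the origin is the root.

Integrate over $s$ using (O2), and sum over $u$ using Lemma A.2. The total is at most $C\int\big(r(s^+)^h+r(s^-)^h\big)\bar\mu(ds)$. Mirror symmetry gives $r(s^-)=r((-s)^+)$, and $\bar\mu$ is symmetric, so this equals $2C\,\Gamma(h)$.

**Lower bound.** On $\mathcal C$, the value $s$ of the first child of the root has law at least $\frac1b\mu+\frac\eta2\check\mu$. SCOUT runs TEST$(s^+)$ on the second child, at expected cost at least $c\,r(s)^h$. Together with (6), this gives $I_{\rm SCOUT}(h)\ge c\,\Gamma(h)$. ∎

The incremented variant of [3] runs this same test on the second child. Its branching factor is therefore at least $r_*$, which matches the upper bound $r_{\rm SCOUT}\le r_{\rm TEST}$ of [3, Theorem 5.2].

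### A.5 Proof of Theorem 5.1

Constants now depend only on $b$ and $f$. We may replace $N$ by the power of two satisfying $N\le\min(n,h)<2N$, and we assume that $N$ is large.

The first lemma shows that hard thresholds are polynomially rare.

**Lemma A.3.** *There are constants $s_1\in(0,1)$ and $\gamma,a>0$ such that the sets*

$$
\mathcal P=\{s:\max(r(s^+),r(s^-))\ge r_*-N^{-1/2}\},\qquad\mathcal P'=\{s:r(s)\ge r_*-1/h\}
$$

*satisfy $\mathcal P'\subseteq\mathcal P\subseteq[-s_1,s_1]$, $\ \bar\mu(\mathcal P)\le N^{-\gamma}$ and $\check\mu(\mathcal P')\ge N^{-a}$. Moreover, $r_*$ is attained.*

*Proof.* Choose $s_1$ so that, for all large $n$, every cut with $|s|>s_1$ is marginal. Such cuts have $r\le\rho$, while $r_*\ge\rho_0$. This gives the inclusions. Write $r_n$ for the function $r$ of $\mu_n$.

*Step 1: $r_\infty$ is analytic on $(-1,1)$.* Parametrize the high values by $v_y=s+(1-s)y$ for $y\in[0,1]$, and put $p_y=\Phi(s)/\Phi(v_y)$.

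The first high child of a high max node is special with probability $D(p_y)$. Otherwise it has law $\check\mu(\cdot\mid(s,v_y])$. Since $1-D(p)=t(p)(1-p)/p$, its transition operator on $C[0,1]$ is

$$
(P_sF)(y)=D(p_y)F(y)+\frac{(1-s)\,t(p_y)}{\Phi(s)}\int_0^yF(\xi)f(-v_\xi)\,d\xi .
$$

A uniformly chosen child of a high min node has transition operator

$$
(Q_sF)(y)=\frac{F(y)}b+\frac{b-1}b\cdot\frac{\int_0^1F(y+(1-y)\xi)\,f(v_{y+(1-y)\xi})\,d\xi}{\int_0^1f(v_{y+(1-y)\xi})\,d\xi}.
$$

The coefficient $\tau_k^+$ is the average of $(P_sQ_s)^k[t(p_\cdot)]$ under the density proportional to $f(v_y)$.

All coefficients of these operators are rational in $s$. Their denominators stay away from zero, uniformly in $y$, because $\Phi(s)>0$ and $f>0$ on $[s,1]$. So the operators extend holomorphically to a complex neighborhood of any $s_0\in(-1,1)$, with norms as close to $1$ as we wish.

Since $b/r_\infty(s_0)^2<1$, the series $G_+(z,s)$ converges uniformly near $(1/r_\infty(s_0),s_0)$ and is holomorphic there. The same holds for $G_-(z,s)=G_+(z,-s)$. As $\partial_z(G_+G_-)>0$, the implicit function theorem gives analyticity.

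The function $r_\infty$ takes values at most $\rho$ and values at least $\rho_0$, so it is not constant. It therefore has finitely many maximizers, each of finite order. Consequently, for some $\gamma_1>0$ and all small $\delta$, the set $\{r_\infty\ge\max r_\infty-\delta\}$ lies within distance $C\delta^{\gamma_1}$ of these points.

*Step 2: discretization.* Let $s$ be a cell boundary in a fixed compact subinterval of $(-1,1)$. We couple the rounded $\mu_\infty$-tree with the $\mu_n$-tree, both started as in the definition of $\tau_k^+$.

Suppose they agree at a max node whose continuous value is $v$. The two laws of a rounded normal child are then at total variation distance at most

$$
\min\Big(1,\frac C{n\Phi_\infty(v)}\Big)\le C\big(n\Phi_\infty(v)\big)^{-1/2}.
$$

Min nodes are symmetric. By (M1) and (M2), both $\Phi_\infty^{-1/2}$ and $\Psi_\infty^{-1/2}$ have mean at most $C2^j$ at depth $j$. So the trees agree down to depth $j$, except with probability $C(2b)^jn^{-1/2}$.

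There are at most $b^{k+1}$ failures at depth $2k+1$. The two versions of $\tau_k^\pm$ therefore differ by at most $C\min(1,(2b)^{2k}n^{-1/2})$.

By Proposition 4.1, the roots of both equations $G_+G_-=1$ lie in a fixed interval $[1/b,z_0]$ with $bz_0^2<1$. Choose $\gamma_0\in(0,1/2]$ such that $bz_0^2(2b)^{4\gamma_0}<1$. Using $\min(1,x)\le x^{2\gamma_0}$, the two versions of $G_+G_-$ differ by $O(n^{-\gamma_0})$ on that interval. Since $G_+G_-/z^2$ is nondecreasing, their roots also differ by $O(n^{-\gamma_0})$.

The value $r_n(\sigma)$ depends only on how $\sigma$ splits the atoms, and $r_\infty$ is locally Lipschitz. Hence

$$
|r_n(s^\pm)-r_\infty(s)|\le Cn^{-\gamma_0}\qquad\text{for }|s|\le s_1.\tag{9}
$$

For finite $n$, $r_n$ takes finitely many values, so its supremum is attained too.

*Step 3: conclusion.* By (9) and Step 1, $\mathcal P$ lies in boundedly many intervals of length $O(N^{-c})$. This bounds $\bar\mu(\mathcal P)$.

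For $\mathcal P'$, first suppose $n\le N^{2/\gamma_0}$. Then $\mathcal P'$ contains a maximizing atom, whose $\check\mu$-mass is at least $c/n$. Otherwise $h<2N$, and the error in (9) is $O(N^{-2})$. Then $\mathcal P'$ contains an interval of length $N^{-2}$ at a maximizer of $r_\infty$, whose $\check\mu$-mass is at least $cN^{-2}$. ∎

Fix $s_1<s_2<s_3<1$. Call a principal node *live* if $A\le s_1$ and $B\ge-s_1$. The parent of a live node is live.

**Lemma A.4.** *The expected number of live nodes at depth $k$ is at most $Ce^{C\sqrt k}$.*

*Proof.* Let $\kappa\in(0,1/2]$ and $\theta\ge1$, and put $\phi=\Phi^\kappa$ and $\psi=\Psi^\kappa$. Give a principal node with value $v$ and window $(A,B)$ three weights:

$$
g=e^{-\theta\phi(A)-\theta\psi(B)},\qquad g_A=\frac{e^{-\theta\psi(B)}}{\phi(v)}\int_{\phi(A)}^{\phi(v)}e^{-\theta\xi}d\xi,\qquad g_B=\frac{e^{-\theta\phi(A)}}{\psi(v)}\int_{\psi(B)}^{\psi(v)}e^{-\theta\xi}d\xi .
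$$

Consider a live max node, and let primes denote totals over its live children. We claim that

$$
\mathbb Eg'\le g+\frac b\kappa g_A,\qquad\mathbb Eg_A'\le(1-\kappa)^{-b}g_A,\qquad\mathbb Eg_B'\le(1-\delta)g_B+\frac C\theta g,\tag{10}
$$

where $\delta>0$ does not depend on $\kappa$ or $\theta$. The principal children have values $v_1<\dots<v_m=v$ and windows $(v_{i-1},B)$, where $v_0=A$.

*First inequality.* The first principal child has weight $g$. The lower bounds of the others are values, above $A$, of distinct normal children. By the quantile representation, a normal child $w$ satisfies

$$
\mathbb E\big[\mathbf 1_{V(w)>A}\,e^{-\theta\phi(V(w))}\big]\le\frac1{\Phi(v)}\int_{\Phi(A)}^{\Phi(v)}e^{-\theta x^\kappa}dx\le\frac1{\kappa\,\phi(v)}\int_{\phi(A)}^{\phi(v)}e^{-\theta\xi}d\xi .
$$

Multiply by $e^{-\theta\psi(B)}$ and sum over $w$.

*Second inequality.* The intervals $[\phi(v_{i-1}),\phi(v_i)]$ tile $[\phi(A),\phi(v)]$. Hence $g_A'\le g_A\prod_w\phi(v)/\phi(V(w))$, where the product runs over the normal children. Apply independence and (M1).

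*Third inequality.* A principal child $w$ has third weight at most $g/(\theta\psi(V(w)))$. By the mirror image of (M2), the normal children contribute at most $bKg/\theta$ on average. If $v\le s_3$, the special child contributes at most $Cg/\theta$.

If $v>s_3$, the special child contributes at most $g_B$. It is not live when the first child is normal with value in $(s_1,s_3]$. That event has probability at least $\frac12\check\mu(s_1,s_3]\ge\delta$. This proves (10).

At min nodes, (10) holds with $g_A$ and $g_B$ exchanged. Fix $\kappa$ so small that $\lambda=(1-\delta)(1-\kappa)^{-b}<1$. Let $S_k$ and $R_k$ be the expected totals of $g$ and of $g_A+g_B$ over the live nodes at depth $2k$. Combining two levels gives

$$
S_{k+1}\le(1+C/\theta)S_k+CR_k,\qquad R_{k+1}\le(\lambda+C/\theta)R_k+(C/\theta)S_k .
$$

For suitable constants $C_0,\theta_0$ and all $\theta\ge\theta_0$, the quantity $S_k+C_0R_k$ therefore grows by a factor at most $1+C/\theta$ per step. Its initial value is bounded, by regularity.

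Every node has $g\ge e^{-2\theta}$. So the expected number of live nodes at depth $2k$ is at most $Ce^{2\theta+Ck/\theta}$. Take $\theta=\theta_0+\sqrt k$. Odd depths cost one more factor $b$. ∎

We can now prove the theorem.

**The mean of SCOUT.** Since $h\ge N$ and $r_*\le b$, Lemma A.3 gives

$$
cN^{-a}\le\Gamma(h)/r_*^h\le N^{-\gamma}+e^{-\sqrt N/b}.
$$

Theorem 4.3 then gives (4).

**Bounds for ALPHA-BETA.** Theorem 4.2 gives $I_{\rm AB}\le CNr_*^h$. By Markov's inequality, the upper bound in (3) fails with probability $O(N^{-2})$.

For the lower bound, ALPHA-BETA visits every node that a hardest test visits. At depth $2j$, with $j=\lceil\log_bN\rceil$, that test visits at least $b^j\ge N$ nodes. By Proposition 4.1, each of them independently has probability at least $c$ of leading to at least $c\,r_*^{h-2j}$ leaves. Hence $T_{\rm AB}\ge cN^{-2}r_*^h$, except with probability $e^{-cN}$.

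**Upper bound for SCOUT.** Let $k=\lfloor\varepsilon\ln^2N\rfloor$. Call a test *early* if the principal node that launches it has depth less than $k$. Let $\mathcal H$ be the event that some early test has its threshold in $\mathcal P$.

The threshold of such a test lies in $[A(u),B(u)]$ for every ancestor $u$ of the tested node. By (O1), its origin is the root or a normal child of a live node of depth less than $k$. By (O2) and Lemmas A.3 and A.4,

$$
\mathbb P(\mathcal H)\le CN^{-\gamma}\,k\,e^{C\sqrt k}\le N^{-\gamma/2},
$$

once $\varepsilon$ is a small enough constant.

There are at most $b^{k+1}$ early tests. Those with threshold outside $\mathcal P$ have expected total cost at most $Cb^ke^{-\sqrt N/b}r_*^h$. By Lemma A.2, the later tests and the principal leaves have expected total cost at most

$$
C\sum_{j=k}^h\mathbb EZ_j\,r_*^{h-j}\le C\big(\sqrt b/\rho_0\big)^k\,r_*^h .
$$

Both bounds are at most $e^{-c\ln^2N}r_*^h$. Apply Markov's inequality with a factor $N^2$. The upper bound in (3) follows, outside $\mathcal H$ and a further event of probability $O(N^{-2})$.

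**Lower bound for SCOUT.** Put

$$
M=\lceil4(a+3)\ln N\rceil,\qquad a_i=-s_3+\frac iM(s_3-s_2)\quad(0\le i\le M).
$$

Call a principal min node *$i$-good* if $A\le a_i$ and $B\ge s_3$. The first child of the root is $0$-good. Every principal node has a principal child with the same window, so an $i$-good node always has an $i$-good grandchild.

Let $u$ be $i$-good and let $S\subseteq(a_i,s_2]$. Consider the following event $\mathcal E(u,S)$:

- the first child $u_1$ of $u$ is principal, with value above $s_2$;
- the first child of $u_1$ has its value in $S$, and the second child of $u_1$ is special.

The first condition has probability at least $c$. Indeed, if $V(u)>s_2$, it suffices that $u_1$ be special. Otherwise it suffices that $u_1$ be normal with value in $(s_2,s_3)$. The second condition then has probability at least $\check\mu(S)/b$. Thus

$$
\mathbb P(\mathcal E(u,S))\ge c\,\check\mu(S).\tag{11}
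$$

On this event, the first two children of $u_1$ are principal. SCOUT tests the second with a cut $s^+$, where $s\in S$.

Take $i<M$ and $S=(a_i,a_{i+1}]$. Then both of these children are $(i+1)$-good. Since $n\ge N\gg M$, the probability in (11) is at least $c_0/M$ for a constant $c_0>0$. After a failure, try again from an $i$-good grandchild.

Let $\ell=\lceil M/c_0\rceil$. An $i$-good node then always has an $(i+1)$-good descendant exactly $2\ell$ levels below. With probability at least $1/2$, it has at least two.

Let $Y_i$ count the $i$-good nodes at depth $1+2\ell i$. Convexity of $x\mapsto1/x$ gives $\mathbb E[1/Y_{i+1}]\le\frac34\,\mathbb E[1/Y_i]$. Therefore

$$
\mathbb P(Y_M<N^{a+1})\le N^{a+1}(3/4)^M\le N^{-2}.
$$

The nodes counted by $Y_M$ lie at depth $k'=1+2\ell M=O(\ln^2N)$, and $k'\le h-2$. At each of them, apply (11) with $S=\mathcal P'$, and then Proposition 4.1. Independently, each has probability at least $cN^{-a}$ of producing a test whose cost is at least

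$$
c\,(r_*-1/h)^{h-k'-2}\ge e^{-C\ln^2N}r_*^h .
$$

When $Y_M\ge N^{a+1}$, they all fail with probability at most $e^{-cN}$. This completes the proof of (3).

**Almost sure statement.** Let $n=\infty$. The event $\mathcal H$ depends on $h$ only through $N$, and its probabilities are summable over the powers of two. Every other exceptional event has probability $O(h^{-2})$. The Borel–Cantelli lemma concludes the proof. ∎
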